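# Greedy Spiking Control of Periodic Orbits in Robots with an Inelastic Unilateral Contact: The Critical Firing Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks how fast a greedy Lyapunov-based spiking controller may fire when a robot holds an object by contact alone, as the Butterfly robot holds its ball. We consider a nonlinear single-input robot with one loaded, perfectly inelastic contact, either frictionless or without slip. The controller fires at most one spike of amplitude $a$ every $h$ seconds. For fixed $U=a/h$ and small $a$, we compute a critical value $U_c$ in closed form at each phase of a periodic orbit. If $U<U_c$ at all phases, the orbit is locally practically stable, with error $O(a)$ and gap $O(a^2)$. If $U>U_c$ at one nondegenerate phase, a suitable initial error of size $O(a)$ makes the controller throw the object to a height that does not shrink with $a$. We also determine, apart from borderline cases, when measuring the gap suffices to overcome the limit. It does not suffice for a Butterfly robot with given constant Riccati weights and a link sufficiently close to a circle. For that robot, measuring the slip as well, or using phase-dependent weights, permits any prescribed $U$.

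## I. INTRODUCTION

A spiking controller acts through impulses of fixed amplitude and chooses only their signs and times. In the *greedy Lyapunov-based* design, developed for linear time-invariant plants in [2], a spike is fired when it would lower a quadratic Lyapunov function. Surov and Sumenkov [1] carried this design over to periodic orbits of underactuated robots. They proved practical stability of the transverse linearization and tested the controller on the Butterfly robot [5], in which a rotating link carries a freely rolling ball.

Nonlinear guarantees have appeared since. Meskin [3] treats a clocked greedy controller with spike amplitude $a$ and clock period $h$. Under a control-Lyapunov condition, the ultimate error tends to zero with $h$ when $U=a/h$ is fixed. That condition only becomes easier to meet as $U$ grows. Eilers and Pfister [4] treat nonlinear plants under spiking controllers that emulate a continuous feedback.

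These results do not cover loss of contact. Yet nothing attaches the ball to the Butterfly robot. Whenever the contact normal misses the motor axis, a spike of one of the two signs pulls the surface away from the ball, however small the spike is. The controller then acts on an airborne ball, and its spikes have effects that the rolling model does not predict. One may therefore ask whether orbital stability survives, and whether faster firing can destroy it.

Related effects are known in mechanics and robotics. Friction can produce a growing sequence of impacts, called reverse chatter [6], and can destabilize a body with two inelastic contacts [7]. The instability found here is driven by the controller and occurs even with one frictionless inelastic contact. For legged robots, Yang and Posa [8], following Gong and Grizzle [9], proposed feeding back only velocities that impacts leave unchanged. One of our three designs uses their idea. We know of no earlier stability threshold for spiking control with a unilateral contact.

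This paper finds the threshold for the clocked version of the controller in [1], with small spikes and one loaded inelastic contact. The obvious candidate is the *lift-off input* $U_0$, which just cancels the acceleration that closes the gap. Apart from borderline cases, the actual limit on $U$ is the infimum along the orbit of $\kappa U_0$, where $\kappa\in[1,\infty]$ is an explicit function of two dimensionless numbers. For a frictionless contact only one number remains. It is the ratio $\mu$ between the effects of a spike on the firing variable in flight and in contact, and

$$
\kappa=\begin{cases}\infty,&\mu\ge 1/2,\\ (1-\mu)/(1-2\mu),&1/3\le\mu<1/2,\\ 2,&-1<\mu<1/3,\\ 1+1/|\mu|,&\mu\le-1.\end{cases}
$$

Both sides of the threshold are proved for the nonlinear hybrid dynamics near the orbit.

Section II describes the model and states the problem. Section III derives the critical firing rate and gives three ways to raise it. Section IV treats a nearly circular Butterfly robot. Section V discusses the scope of the results.

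## II. PROBLEM STATEMENT

All functions below are smooth, and angles are taken modulo their periods. While the contact is maintained, the robot obeys

$$
\dot x=f(x)+g(x)w,\qquad x=(q,\dot q)\in\mathbb R^n,\quad w\in\mathbb R. \tag{1}
$$

The field $g\neq0$ acts only on the velocities. The nominal control is included in $f$, so the reference $x_\star$ is a $T$-periodic solution for $w=0$. As in [1], we assume transverse coordinates $\tau=\pi(q)$, $\xi=\beta(x)$ near its orbit, in which $x_\star(t)$ is the point $(t,0)$.

### A. The greedy firing variable

Let $d\xi/d\tau=A(\tau)\xi+B(\tau)w$ be the transverse linearization. Since $g$ is nonzero and does not change $\tau$, we have $B\neq0$. Let $P(\tau)$ be a positive definite periodic solution of

$$
\frac{dP}{d\tau}=-A^\top P-PA+\frac1rPBB^\top P-Q, \tag{2}
$$

where $r>0$, and $Q>0$ is constant or periodic. Define

$$
s(x):=\frac{B^\top P\xi}{B^\top PB}. \tag{3}
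$$

On the orbit $s=0$, and the Lie derivatives satisfy $L_fs=0$ and $L_gs=1$. The conditions of [1] fire $+a$ when $s\le-a/2$ and $-a$ when $s\ge a/2$.

### B. Robot dynamics with a unilateral contact

Let $z\ge0$ be the gap and $v=(v_0,\dots,v_\ell)$ the relative velocity at the contact. Here $v_0=\dot z$, and the other components are slip velocities. A frictionless contact has $\ell=0$, and planar rolling has $\ell=1$. The full state is $X=(x,z,v)$, and the reference is $X_\star=(x_\star,0,0)$. In flight,

$$
\ddot q=N(X)+G(q,z)w,\qquad \dot v=-\Gamma(X)+H(q,z)w. \tag{4}
$$

We assume that the contact is *loaded*: $\Gamma_0>0$ on the orbit.

A contact impulse that changes $v$ by $\Delta v$ changes $\dot q$ by $D(q,z)\Delta v$, where $D$ is determined by the kinetic energy. Impacts are perfectly inelastic and without slip:

$$
(\dot q,v)\mapsto(\dot q-Dv,\,0)\qquad\text{when } z=0,\ v_0\le0. \tag{5}
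$$

The robot is *in contact* if $z=0$ and $v=0$. It then stays in contact until the next spike and follows (1), with $f=(\dot q,\,N+D\Gamma)$ and $g=(0,\,G-DH)$.

For $\ell=0$ this is the classical frictionless inelastic contact. For $\ell\ge1$, (5) is the no-slip reset commonly used for legged robots [8]. It is an idealization that does not test the impulse against a friction cone; see [10] for its limitations.

The controller must also be defined in flight. A *firing function* is a smooth function $y(X)$ that equals $s(x)$ in contact. The controller of [1] uses only $q$ and $\dot q$, which corresponds to $y=s(x)$. As in [3], decisions are made at the *ticks* $t=jh$, $j\ge0$:

$$
w=a\sum_j\varsigma_j\,\delta(t-jh),\qquad
\varsigma_j=\begin{cases}+1,&y(jh)\le-a/2,\\-1,&y(jh)\ge a/2,\\0,&\text{otherwise.}\end{cases} \tag{6}
$$

Here $X(t)$ denotes the state after any landing at time $t$ and before any spike at that time. A spike adds $\pm a(G,H)$ to $(\dot q,v)$, after which (5) is applied if its condition holds. In contact, a spike that pushes into the object thus produces the jump $\pm ag$ of model (1), while a spike that pulls away opens the gap.

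Near the orbit, $z$ is strictly concave in flight between ticks. There is therefore at most one landing per clock period, and solutions are unique and have no accumulation of events. We call $U:=a/h$ the *authority*. It is the largest mean input that the spikes can deliver.

We measure the deviation from the orbit by

$$
E(X):=\operatorname{dist}(x,\operatorname{orb}x_\star)+\|v\|+\sqrt z .
$$

**Definition 1.** Fix $U>0$ and put $h=a/U$.

1. The orbit is *practically stable* if there are $C,\lambda,\varepsilon_0,a_0>0$ such that, whenever $a\le a_0$ and $E(X(0))\le\varepsilon_0$,
$$
E(X(t))\le Ce^{-\lambda t}E(X(0))+Ca\qquad\text{for all }t\ge0. \tag{7}
$$
2. The controller *throws the object* if there are $C,z_0,a_0>0$ such that, for every $a\le a_0$, some solution starting in contact with $E(X(0))\le Ca$ reaches $z\ge z_0$.

These two properties exclude each other.

**Problem 1.** Determine the authorities $U$ for which the orbit is practically stable under (6).

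## III. CRITICAL FIRING RATE FOR ORBITAL STABILIZATION

Evaluate the following quantities at $X_\star(\tau)$:

$$
\begin{gathered}
b:=H_0,\qquad \gamma:=\Gamma_0,\qquad \sigma:=\frac{\partial s}{\partial\dot q}D+\frac{\partial y}{\partial v},\\
\mu:=1+\sigma H,\qquad \alpha:=-\sigma\Gamma,\qquad \nu:=b\alpha/\gamma .
\end{gathered} \tag{8}
$$

Since $L_fs=0$ and $L_gs=1$, the flight equations at $X_\star(\tau)$ give

$$
\ddot z=bw-\gamma,\qquad \dot y=\mu w+\alpha .
$$

In contact one has $\dot y=w$ instead. Define the lift-off input $U_0:=\gamma/|b|$, with $U_0=\infty$ if $b=0$. The *critical authority* is

$$
U_c(\tau):=\kappa\,U_0,\qquad
\kappa:=\begin{cases}
1,&\nu\le-\mu,\\
\infty,&-\mu<\nu\le\mu,\\
\nu/(\nu-\mu),&\mu<\nu\le2\mu,\\
\nu/|\mu|,&-\mu<\nu\le-2\mu,\\
2,&\nu>2|\mu|.
\end{cases} \tag{9}
$$

The five cases partition the $(\mu,\nu)$-plane. A phase is *nondegenerate* if $\mu+\nu\ne0$.

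### A. Dynamics of a single hop

We use the variables

$$
\bar x:=(q,\dot q-Dv),\qquad S:=s(\bar x),\qquad R:=|S|+\|v\|+\sqrt z .
$$

Impacts do not change $\bar x$ or $S$. A spike changes $\bar x$ by exactly $\pm a\bar g$, where $\bar g(q,z):=(0,G-DH)$. Between events, $\dot{\bar x}=f(\bar x)+O(z+\|v\|)$. Also $y=S+O(z+\|v\|)$.

In Claims 1–4 we fix a phase $\tau_0$ and freeze the coefficients (8) there. Reversing the signs of $w$, $s$ and $y$ preserves (6), $\mu$ and $\nu$, so we may assume $b\ge0$. Then $\alpha=\nu U_0$ if $b>0$.

Solutions are considered only while they remain in the ball $\mathbf B_\varepsilon$ of radius $\varepsilon$ about $X_\star(\tau_0)$, where $\varepsilon$ is small and $h\le\varepsilon$. Positive constants $c,C$ and those in $O(\cdot)$ may depend on $\tau_0$ and $U$, but not on $\varepsilon$, $h$ or the solution.

Count time from a tick, and let $W(t)$ be the signed sum of the spikes in $[0,t)$. Their absolute values sum to at most $U(t+h)$. Impacts preserve $(\bar x,z)$ and do not increase $\|v\|$. Hence

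$$
\|X(t)-X_\star(\tau_0)\|\le C\big(\|X(0)-X_\star(\tau_0)\|+t+h\big). \tag{10}
$$

Adding the contributions of spikes and flow gives

$$
S(t)-S(0)=W(t)+O(\varepsilon(t+h)). \tag{11}
$$

A *flight* is a motion governed by (4) from a tick until the first impact. A *hop* is a flight that starts in contact. During a flight,

$$
y(t)-y(0)=\mu W(t)+\alpha t+O(\varepsilon(t+h)), \tag{12}
$$

$$
v_0(t)-v_0(0)=bW(t)-\gamma t+O(\varepsilon(t+h)). \tag{13}
$$

In particular, one clock period of flight changes $y$ by $h(\alpha+\varsigma_j\mu U+O(\varepsilon))$.

The first claim shows that the mean input during a flight switches only once.

**Claim 1.** *Let $U\ge U_0$ and $\mu+\nu>0$. Put $\omega:=-U$ if $\alpha>\mu U$, and $\omega:=-\alpha/\mu$ otherwise. Then $-U\le\omega<U_0$. Consider a flight with $y(0)<a/2$, and let $t_s$ be its first tick with $y>-a/2$, or $\infty$ if there is none. Throughout the flight,*

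$$
W(t)=Ut-(U-\omega)(t-t_s)_++O(\varepsilon t+h), \tag{14}
$$

$$
v_0(t)\le v_0(0)+C\big(\min(t,t_s)+h\big)-ct. \tag{15}
$$

*Proof.* All spikes before $t_s$ are positive, which gives (14) for $t\le t_s$. If $t_s$ is finite, then $y(t_s)=O(h)$. The hypothesis $\mu+\nu>0$ means that $\alpha+\mu U_0>0$.

Suppose $\alpha>\mu U$. Together with $\alpha>-\mu U_0$, this gives $\alpha>0$. A clock period with no spike or with a negative spike therefore raises $y$ by at least $ch$. From a bounded number of ticks after $t_s$ onward, every tick fires a negative spike. This proves (14).

Suppose $\alpha\le\mu U$. Then $\mu(U+U_0)>0$, so $\mu>0$, $-U\le\omega<U_0$ and $\alpha+\mu U>0$. A period with a positive spike raises $y$, and hence $y\ge-Ch$ after $t_s$. Let $t'$ be the last tick in $[t_s,t]$ with $y<a/2$, or $t_s$ if there is none. Then $y(t')=O(h)$, and (12) gives

$$
W(t')-W(t_s)=\omega(t'-t_s)+O(\varepsilon t+h).
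$$

All ticks in $(t',t]$ fire negative spikes. If $\alpha=\mu U$, their mean input is $-U=\omega$. If $\alpha<\mu U$, each such period lowers $y$ by at least $ch$, so $t-t'=O(h)$. In both cases (14) follows.

Substituting (14) into (13) and using $b\omega<\gamma$ gives (15). ∎

The next claim computes the net impulse that a hop delivers.

**Claim 2.** *Let $U\ge U_0$ and $\mu+\nu>0$. A hop that lands at time $t_f\ge h$ satisfies*

$$
\frac{W(t_f)}{t_f}=m+O\big(\sqrt{\varepsilon+h/t_f}\,\big),\qquad m:=U-\sqrt{(U-\omega)(U-U_0)} . \tag{16}
$$

*Proof.* Since $b>0$, the hop starts with a positive spike, so Claim 1 applies. Put $\theta:=(1-t_s/t_f)_+$. We have $v_0(0)=0$ and $\int_0^{t_f}v_0\,dt=0$. Inserting (13) and (14), and dividing by $bt_f^2/2$, gives

$$
(U-\omega)\theta^2=U-U_0+O(\varepsilon+h/t_f).
$$

By (14), $W(t_f)/t_f=U-(U-\omega)\theta+O(\varepsilon+h/t_f)$. Eliminating $\theta$ gives (16). ∎

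A hop starts when $S<0$. By (11), a long hop moves $S$ in the right direction if $m>0$ and in the wrong direction if $m<0$. In addition, the initial run of positive spikes ends promptly if $\alpha+\mu U>0$. Formula (9) expresses these two conditions.

**Claim 3.** *Let $U\ge U_0$ and $\mu+\nu>0$. If $U<U_c$, then $\alpha+\mu U>0$ and $m>0$. If $U>U_c$, then $\alpha+\mu U<0$ or $m<0$.*

*Proof.* Put $u:=U/U_0\ge1$ and $p:=-\omega/U_0$. Then $\alpha+\mu U$ has the sign of $\nu+\mu u$, and $m$ has the sign of

$$
u^2-(u+p)(u-1)=1-(p-1)(u-1).
$$

If $\mu>0$, then $\nu+\mu u>0$ and $p=\min(u,\nu/\mu)$. For $\nu\le\mu$ we have $p\le1$, so $m>0$ for all $u$. For $\nu>\mu$, the product $(p-1)(u-1)$ is strictly increasing in $u$. It equals $1$ at $u=\nu/(\nu-\mu)$ if $\nu\le2\mu$, and at $u=2$ otherwise.

If $\mu\le0$, then $\nu>0$ and $p=u$, so $m$ has the sign of $2-u$. The quantity $\nu+\mu u$ changes sign at $u=\nu/|\mu|$, or never if $\mu=0$. These values agree with (9). ∎

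### B. The stability threshold

Below the critical authority, the hops shrink to the scale set by a single spike in finite time.

**Claim 4.** *Let $U<U_c(\tau_0)$. There are $\varepsilon,C>0$ such that, while a solution started at a tick remains in $\mathbf B_\varepsilon$, it satisfies $R(t)\le C(R(0)+h)$. Moreover, $R(t)\le Ch$ for $t\ge C(R(0)+h)$.*

*Proof.* If $U\ge U_0$, then $\kappa>1$, so $\mu+\nu>0$. In that case Claims 1–3 apply, with $\alpha+\mu U>0$ and $m>0$.

*Step 1: every flight is short.* We show that during any flight

$$
v_0(t)\le C(R(0)+h)-ct.
$$

If $U<U_0$, (13) gives the stronger bound $v_0(t)\le v_0(0)+Ch-ct$. In this case every hop lasts $O(h)$.

Let $U\ge U_0$, and note that $|y(0)|\le CR(0)$. Suppose $y(0)<a/2$. Each period with a positive spike raises $y$ by at least $ch$. Thus $\min(t,t_s)\le C(|y(0)|+h)$, and (15) gives the bound. If instead $y(0)\ge a/2$, all spikes are negative until the first tick with $y<a/2$. Up to that tick, $v_0(t)\le v_0(0)-ct$. At that tick $y=O(h)$, and the previous argument applies from there.

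Integration gives

$$
0\le z(t)\le R(0)^2+C(R(0)+h)t-ct^2/2.
$$

So the flight lasts at most $C(R(0)+h)$. Since $S$ and $v$ change by $O(t+h)$, we also have $R\le C(R(0)+h)$ throughout.

*Step 2: progress between contacts.* Let $t_1<t_2<\dots$ be the ticks at which the robot is in contact. Put $S_i:=S(t_i)=y(t_i)$ and $\Delta_i:=t_{i+1}-t_i$. Each interval $[t_i,t_{i+1}]$ is either one clock period in contact, or one hop followed by less than one period in contact. By Step 1, $t_1+|S_1|\le C(R(0)+h)$ and

$$
\Delta_i+\sup_{[t_i,t_{i+1}]}R\le C(|S_i|+h). \tag{17}
$$

We claim that, for a large constant $K$ and small $\varepsilon$,

$$
\begin{aligned}
S_i\le-Kh&\ \Longrightarrow\ S_{i+1}\ge S_i+c\Delta_i,\\
S_i\ge Kh&\ \Longrightarrow\ 0\le S_{i+1}\le S_i-c\Delta_i .
\end{aligned} \tag{18}
$$

If $U<U_0$, then $\Delta_i=O(h)$ and $y=S_i+O(h)$ on the interval. Every tick fires against the sign of $S_i$, and (11) gives (18). If $U\ge U_0$ and $S_i\ge Kh$, the spike pushes into the object. Then $\Delta_i=h$, and (11) again applies.

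It remains to treat $U\ge U_0$ and $S_i\le-Kh$, when a hop begins at $t_i$. As $y$ changes by $O(h)$ per tick, $t_s\ge c|S_i|\ge cKh$, with $c$ independent of $K$. If $t_f\le cKh$, all spikes are positive and their sum is $U\Delta_i$. Otherwise, for large $K$ and small $\varepsilon$, Claim 2 shows that their sum is at least $mt_f/2\ge m\Delta_i/4$. In both cases (11) gives (18). We now fix $K$ and $\varepsilon$.

*Step 3: settling.* Start from any $t_i$. By (18), the values $S_j$ increase while $S_j\le-Kh$. They decrease without becoming negative while $S_j\ge Kh$. In both ranges the rate is at least $c$. At most one step passes directly from the first range to the second, and by (17) its duration and final value are $O(|S_i|+h)$.

The band $|S_j|<Kh$ is therefore reached within time $C(|S_i|+h)$, and $R\le C(|S_i|+h)$ until then. By (17), a step that starts in the band has $R\le Ch$. If it leaves the band, the bound just proved keeps $R\le Ch$ until the return. ∎

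**Theorem 1.** *Consider the robot and controller of Section II, with any firing function and any $U>0$.*

1. *If $U<U_c(\tau)$ for all $\tau$, the orbit is practically stable.*
2. *If $U>U_c(\tau_0)$ at some nondegenerate phase $\tau_0$, the controller throws the object.*

*Proof of 1.* By (10) and compactness of the orbit, there are $\varepsilon_1,T_1,C>0$ with the following property. For small $h$, the bounds of Claim 4 hold for a time $T_1$ after any tick at which $E\le\varepsilon_1$.

Take $E(X(0))$ and $h$ so small that $C(R(0)+h)\le T_1/3$ and $C(C+1)h\le T_1/3$. Apply Claim 4 at time $0$, and then at ticks spaced $T_1/2+O(h)$ apart. The resulting intervals on which $R\le Ch$ overlap. Hence, as long as $E\le\varepsilon_1$,

$$
R(t)\le C(R(0)+h)\ \text{ for }t\le T_1,\qquad R(t)\le Ch\ \text{ for }t\ge T_1 . \tag{19}
$$

To bound the remaining coordinates we pass to a variable without jumps, in the spirit of [4] and of the equivalent control method [11]. Since $L_gs=1$ on the orbit, the equation $s(\bar x-\zeta\bar g(q,z))=0$ has a unique small solution $\zeta$. It is smooth in $(\bar x,z)$, and $\zeta=O(|S|)$. Put

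$$
\hat x:=\bar x-\zeta\,\bar g(q,z).
$$

Impacts preserve $(\bar x,z)$. Spikes preserve $(q,z)$ and move $\bar x$ along $\bar g$. Therefore $\hat x(t)$ is continuous. Between events, $\dot{\bar x}=f(\hat x)+O(R)$ and $\dot z=O(R)$. Differentiating the identity $s(\hat x)=0$ then gives

$$
\dot{\hat x}=f(\hat x)+g(\hat x)\hat w+O(R),\qquad \hat w:=-\frac{L_fs}{L_gs}(\hat x).
$$

Let $(\hat\tau,\hat\xi)$ be the coordinates of $\hat x$. We have $\hat w=O(\|\hat\xi\|)$, so

$$
\dot{\hat\tau}=1+O(\|\hat\xi\|+R),\qquad \dot{\hat\xi}=A\hat\xi+B\hat w+O(\|\hat\xi\|^2+R).
$$

Put $V:=\hat\xi^\top P(\hat\tau)\hat\xi$. Since $B^\top P\hat\xi=0$, equation (2) gives

$$
\dot V=-\hat\xi^\top Q\hat\xi+O(\|\hat\xi\|^3+\|\hat\xi\|R)\le-2\lambda V+CR^2
$$

for some $\lambda>0$, after reducing $\varepsilon_1$ if necessary.

The quantities $E$ and $\|\hat\xi\|+R$ are each bounded by a constant multiple of the other. The Grönwall–Bellman inequality and (19) therefore yield (7) as long as $E\le\varepsilon_1$. A single spike or impact raises $E$ to at most $C(E+a)$. So for small $E(X(0))$ and $a$ the level $\varepsilon_1$ is never reached, and (7) holds for all $t$.

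*Proof of 2.* Use the conventions of Section III-A at $\tau_0$. Here $U>U_0$ and $b>0$. Start in contact at $x=x_\star(\tau_0)-2Khg$, where $K$ is large. Then $E(X(0))=O(a)$, and $S(0)\le-Kh$ for small $h$. By (10), the solution remains in $\mathbf B_\varepsilon$ for a time $T_1$ that is independent of small $h$.

Fix $U'\in(U_0,U]$. For small $\varepsilon$, equation (13) shows that during a hop

$$
W(t)\ge U'\max(t,h)\ \Longrightarrow\ v_0(t)\ge ct. \tag{20}
$$

As long as the left inequality has held since take-off, $z\ge ct^2/2$ and the hop cannot end. This applies in particular while every tick fires a positive spike. We distinguish three cases.

*Case 1: $\alpha+\mu U<0$.* Each period with a positive spike lowers $y$. All spikes are therefore positive, and (20) gives $z(T_1)\ge cT_1^2/2$.

*Case 2: $\alpha+\mu U\ge0$ and $\mu+\nu<0$.* Then $\mu>0$ and $U_0<-\alpha/\mu\le U$. Choose $U_0<U'<U''<-\alpha/\mu$. At a time $t$ of the first hop, let $t'$ be the last tick so far with $y>-a/2$. If there is none, all spikes have been positive. Otherwise $t'\ge cKh$ and $y(t')>y(0)$, so (12) gives $W(t')\ge U''t'$ for small $\varepsilon$. All later ticks fire positive spikes. Thus

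$$
W(t)\ge U''t-2a\ge U't
$$

for large $K$. Again (20) gives $z(T_1)\ge cT_1^2/2$.

*Case 3: $\alpha+\mu U\ge0$ and $\mu+\nu>0$.* By Claim 3, $m<0$. A hop that starts with $S_i\le-Kh$ has $t_s\ge c|S_i|$. By (20), it cannot land before time $cKh$. If it lands, Claim 2 and (11) give $S_{i+1}\le S_i-c\Delta_i$. By induction, every contact tick starts a hop, and $|S_i|\ge ct_i$.

Consider the hop from the last contact tick $t_i\le T_1/2$. If $t_i\ge T_1/4$, the bound on $|S_i|$ gives $t_s\ge cT_1$. Otherwise the hop lasts at least $T_1/4-h$. Integrating (15) and using $z\ge0$ then gives $t_s\ge cT_1$ as well. By (20), this hop reaches a height of at least $cT_1^2$.

In all three cases the height is bounded below independently of $a$. ∎

**Remark 1.** The critical firing rate at amplitude $a$ is $U_c/a$. For a frictionless contact, (8) gives $\mu+\nu=1$. Every phase is then nondegenerate, and (9) reduces to the formula in the Introduction. Theorem 1 then decides every $U$ except $U=\min_\tau U_c(\tau)$.

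**Remark 2.** Model (1) and its Riccati solution do not determine the threshold. Suppose a sensor reports $q+zn_0$ instead of $q$, for a constant vector $n_0$. Nothing changes in contact, but $\mu$ changes by $b\,(\partial s/\partial\dot q)\,n_0$. At a phase with $b\ne0$, every real value of $\mu$ arises in this way. A continuous feedback vanishing on the orbit has no such limit: near the orbit it keeps $\ddot z<0$ in flight, so the object lands and stays in contact.

### C. Raising the critical rate

The following designs require successively less information about the contact. The first is the impact-invariant feedback of [8], applied to the firing variable. The third confines the balancing action to phases at which the actuator cannot lift the object.

**Theorem 2.** *In the setting of Section II, fix $U>0$.*

1. *The firing function $y=s(q,\dot q-Dv)$ makes the orbit practically stable.*
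2. *For a given $P$, the function $\chi:=\mu+\nu$ is the same for all firing functions that do not depend on the slip velocities. If $\chi>0$ wherever $U_0\le U$, one of them makes the orbit practically stable. If $\chi<0$ at a phase with $U_0<U$, all of them throw the object.*
3. *Suppose that $U<U_0$ on an interval $[\tau_1,\tau_2]$, shorter than $T$, on which $(A,B)$ is controllable. Suppose also that there is a periodic row $c_0(\tau)$ with $c_0B=1$ for which (8), computed with $y=s=c_0\xi$, gives $|\nu|<\mu$ at all phases. Then, for some $r>0$ and periodic $Q(\tau)>0$, the firing function $y=s$ defined by (2) and (3) makes the orbit practically stable.*

The row $c_0$ in part 3 is not required to stabilize anything.

*Proof.* 1) Here $\sigma=0$. Thus $\mu=1$, $\nu=0$ and $U_c=\infty$, and Theorem 1 applies.

2) By (8), $\chi=1+\sigma(H-b\Gamma/\gamma)$. The normal component of $H-b\Gamma/\gamma$ is zero, so $\chi$ does not depend on $\partial y/\partial v_0$. Where $\chi<0$ we have $U_c=U_0$, and the negative statement follows from Theorem 1.

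For the positive statement take $y=s+\Lambda b(\tau)\dot z$. This raises $\mu$ by $\Lambda b^2$ and lowers $\nu$ by the same amount. On the compact set where $U_0\le U$, we have $|b|\ge\gamma/U$. A large $\Lambda$ therefore gives $-\mu<\nu\le\mu$ there. At all other phases, $U<U_0\le U_c$.

3) Complete $c_0\xi$ to periodic linear coordinates $(\eta,c_0\xi)$ with $\eta=Z(\tau)\xi$ and $ZB=0$. This is possible because the quotient by $B$ is an orientable vector bundle over a circle, and hence trivial. The linearization gives

$$
d\eta/d\tau=A_0\eta+B_0\,c_0\xi .
$$

Controllability of $(A,B)$ on $[\tau_1,\tau_2]$ implies that of $(A_0,B_0)$.

We use a regularized minimum-energy feedback. Let $\Phi(\tau)$ be the transition matrix of $A_0$ from $\tau$ to $\tau_2$. Let $\psi$ be smooth, positive on $(\tau_1,\tau_2)$ and zero elsewhere. For $\varepsilon>0$ put

$$
Y(\tau):=\varepsilon\mathbf I+\int_\tau^{\tau_2}\psi\,\Phi B_0B_0^\top\Phi^\top d\tau',\qquad k:=\psi B_0^\top\Phi^\top Y^{-1}\Phi .
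$$

Extend $k$ by zero over the rest of the period, and then periodically. Along $d\eta/d\tau=(A_0-B_0k)\eta$, the vector $Y^{-1}\Phi\eta$ is constant on $[\tau_1,\tau_2]$. Hence

$$
\eta(\tau_2)=\varepsilon Y(\tau_1)^{-1}\Phi(\tau_1)\eta(\tau_1).
$$

By controllability, $Y(\tau_1)^{-1}$ stays bounded as $\varepsilon\to0$. The monodromy matrix is therefore $O(\varepsilon)$, and the system is exponentially stable for small $\varepsilon$. Let $\eta^\top P_0(\tau)\eta$ be its periodic Lyapunov function with derivative $-\|\eta\|^2$.

Set $s:=c_0\xi+k\eta$ and define $P$ by $\xi^\top P\xi:=\eta^\top P_0\eta+s^2$. Then $B^\top P\xi=s$ and $B^\top PB=1$, so (3) holds. Defining $Q$ by (2) gives

$$
\xi^\top Q\xi=\|\eta\|^2+s^2/r+O(|s|\,\|\eta\|+s^2),
$$

where the last term does not depend on $r$. Thus $Q>0$ for small $r$.

Outside $[\tau_1,\tau_2]$ we have $s=c_0\xi$, so $U_c=\infty$. Inside, $U<U_0\le U_c$. Theorem 1 completes the proof. ∎

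## IV. APPLICATION TO THE BUTTERFLY ROBOT

Consider a balanced link of inertia $I$, turned through an angle $\vartheta$ by the motor. The ball has mass $m_b$, radius $r_b$ and moment of inertia $jr_b^2$, with $j>0$. Let $\phi$ be the polar angle of its center from the upward vertical, and let $\varphi=\vartheta-\phi$ be its angle relative to the link. Gravitational acceleration is denoted by $\mathrm g$.

We take a nearly circular link. In contact, the center of the ball lies on the curve with polar radius

$$
\rho(\varphi)=L-\epsilon\cos2\varphi,\qquad L>r_b,
$$

and $z$ is the distance from this curve. As in [1], $q=(\vartheta,\varphi)$. There is one slip velocity, which depends on the spin of the ball.

### A. Periodic orbit and transverse linearization

For $\epsilon=0$, put $L_0:=L-r_b$. The Lagrangian of the rolling motion is

$$
\tfrac12I\dot\vartheta^2+\tfrac12m_bL^2\dot\phi^2+\tfrac12j(L\dot\phi-L_0\dot\vartheta)^2-m_b\mathrm gL\cos\phi .
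$$

Its equations with motor torque $w$ are

$$
\ddot\phi=k_1\sin\phi+k_2\ddot\vartheta,\qquad I_e\ddot\vartheta=w+jLL_0k_1\sin\phi, \tag{21}
$$

where

$$
k_1=\frac{m_b\mathrm g}{(m_b+j)L},\qquad k_2=\frac{jL_0}{(m_b+j)L},\qquad I_e=I+\frac{jm_bL_0^2}{m_b+j}.
$$

Prescribe $\vartheta_\star=\Omega t$ with $\Omega>0$. For $\epsilon=0$, the point $\phi=0$ is a saddle of the equation of the ball. For small $\epsilon$, it continues to a $\pi/\Omega$-periodic solution $\phi_\star=O(\epsilon)$. The equation of the link then determines the nominal torque. Over one period, both $\vartheta$ and $\varphi$ advance by $\pi$.

We use the coordinates of [1]:

$$
\tau=\varphi_\star^{-1}(\varphi),\qquad \xi=\big(\vartheta-\Omega\tau,\ \dot\vartheta-\Omega,\ \dot\varphi-\dot\varphi_\star(\tau)\big).
$$

At $\epsilon=0$ we have $\xi=(\phi,\xi_2,\xi_2-\dot\phi)$, and the linearization is time-invariant. With state $(\phi,\dot\phi,\xi_2)$ and input $\ddot\vartheta$, its Kalman matrix has columns $(0,k_2,1)$, $(k_2,0,0)$ and $(0,k_1k_2,0)$. It is therefore controllable.

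By continuity, the vectors $(A-d/d\tau)^iB$, $i=0,1,2$, remain independent at every phase for small $\epsilon$. This rank condition implies controllability on every interval [12].

### B. The critical authority

**Theorem 3.** *Fix the physical parameters, $\Omega$, and constant weights $Q>0$, $r>0$. For all sufficiently small $\epsilon>0$,*

$$
U^*:=\min_\tau U_0(\tau)=\frac{I\mathrm g}{2\epsilon}+O(1),
$$

*and the following statements hold under the contact law (5).*

1. *Every firing function that does not depend on the slip velocity, including $y=s$, makes the orbit practically stable for $U<U^*$ and throws the ball for $U>U^*$.*
2. *For every $U>0$, the orbit is practically stable with $y=s(q,\dot q-Dv)$. It is also practically stable with $y=s$ if the weights are replaced by a suitable $r$ and periodic $Q(\tau)$, depending on $U$.*

*Proof.* In flight, a unit torque impulse raises $\dot\vartheta$ and $\dot\varphi$ by $1/I$ and does not affect the absolute motion of the ball. Hence

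$$
b=-\frac{\rho\rho'}{I\sqrt{\rho^2+\rho'^2}}=-\frac{2\epsilon}{I}\sin2\varphi+O(\epsilon^2).
$$

Since $\gamma=\mathrm g+O(\epsilon)$, the formula for $U^*$ follows.

1) Let $\epsilon=0$ and $y=s$. Then $P$ is constant, and we may write $s=c_1\xi_2+c_2\dot\phi+c_3\phi$. By (21), the identity $L_gs=1$ reads $c_1+k_2c_2=I_e$. A spike in flight does not change $\dot\phi$, so $\mu=c_1/I$.

Put $p:=\dot\phi-k_2\xi_2$. The linearized motion constrained to $s=0$ is

$$
I_e\dot\phi=c_1p-k_2c_3\phi,\qquad \dot p=k_1\phi .
$$

It is asymptotically stable, because by (2) the form $\xi^\top P\xi$ has derivative $-\xi^\top Q\xi$ along it. Its determinant $-k_1c_1/I_e$ must therefore be positive. Thus $\mu<0$, whatever the constant weights are. Also $\nu=0$, since $b=0$.

The stabilizing solution of (2) depends continuously on $\epsilon$. This follows from the implicit function theorem, since the linearization of (2) is the Lyapunov equation of an exponentially stable system. For small $\epsilon$, we therefore have $\mu+\nu<0$ at all phases. By Theorem 2, part 2, the same holds for every firing function that does not depend on the slip. Hence $U_c=U_0$, all phases are nondegenerate, and Theorem 1 applies.

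2) The first statement is Theorem 2, part 1. For the second, take $c_0\xi:=\xi_2/B_2(\tau)$, which uses only the speed of the link. At $\epsilon=0$ it gives $\mu=I_e/I>0$ and $\nu=0$, so $|\nu|<\mu$ for small $\epsilon$. The coefficient $b$ vanishes at $\varphi=0$. For every $U$, there is thus a short interval on which $U<U_0$, and $(A,B)$ is controllable there. Theorem 2, part 3, applies. ∎

The inequality $\mu<0$ has a simple meaning. Balancing forces the firing variable to weight the speed of the link negatively. A spike has the intended effect only because it also drags the ball. Once the ball is airborne, the same spike moves the firing variable the wrong way and calls for another one.

## V. CONCLUSIONS

For a robot with one loaded inelastic contact, a clocked greedy controller with small spikes has an explicit critical authority, which may be infinite. Below it, the periodic orbit remains locally practically stable even though spikes break the contact. Above it, at a nondegenerate phase, the controller throws the object, and reducing the amplitude and the clock period together does not help. Impact-invariant firing removes the limit, and Theorem 2 gives conditions under which fewer measurements suffice.

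The analysis does not decide the borderline cases in which $U=U_c$, or in which the limit is exceeded only at degenerate phases. It does not cover elastic impacts or finite Coulomb friction. In particular, the stability statements for rolling assume that the contact supplies whatever impulse is needed to stop the slip. We have not evaluated $U_c$ for the hardware of [1], whose link is far from circular, and we make no claim about those experiments. For that robot, (8) and (9) reduce the question to evaluating $U_0$, $\mu$ and $\nu$ along the orbit.

## REFERENCES

[1] M. Surov and O. Sumenkov, "Spiking neuromorphic control for periodic orbits stabilization in underactuated robots: A greedy Lyapunov-based approach," arXiv:2610.37310, 2026.

[2] W. P. M. H. Heemels et al., work on Lyapunov-based greedy spiking control of linear time-invariant systems, 2026, as cited in [1] and [3].

[3] N. Meskin, "Koopman greedy spiking control for nonlinear systems under firing-rate limits," arXiv:2610.41530, 2026.

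[4] L. Eilers and J.-P. Pfister, "Stability analysis of nonlinear spiking control systems," arXiv:2612.27257, 2026.

[5] K. M. Lynch, N. Shiroma, H. Arai, and K. Tanie, "The roles of shape and motion in dynamic manipulation: The butterfly example," in *Proc. IEEE Int. Conf. Robotics and Automation*, 1998.

[6] A. Nordmark, H. Dankowicz, and A. Champneys, "Friction-induced reverse chatter in rigid-body mechanisms with impacts," *IMA J. Appl. Math.*, vol. 76, 2011.

[7] P. L. Várkonyi and Y. Or, "Lyapunov stability of a rigid body with two frictional contacts," arXiv:1603.09672, 2016.

[8] W. Yang and M. Posa, "Impact invariant control with applications to bipedal locomotion," arXiv:2103.06907, 2021.

[9] Y. Gong and J. Grizzle, "Angular momentum about the contact point for control of bipedal locomotion: Validation in a LIP-based controller," arXiv:2008.10763, 2020.

[10] C. D. Remy, "Ambiguous collision outcomes and sliding with infinite friction in models of legged systems," *Int. J. Robotics Research*, vol. 36, no. 12, pp. 1252–1267, 2017.

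[11] V. I. Utkin, *Sliding Modes in Control and Optimization*. Springer, 1992.

[12] L. M. Silverman and H. E. Meadows, "Controllability and observability in time-variable linear systems," *SIAM J. Control*, vol. 5, 1967.
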